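# Saturation of Arbitrary Penalties and Priors in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression saturates: its rate stops improving once the source exponent $s$ exceeds $2$, whereas stochastic gradient descent (SGD) remains minimax optimal. Could a better penalty close this gap? We prove that none can. For a continuous kernel whose worst-case eigenvalues decay as $k^{-\alpha}$, least squares with any data-independent penalty has worst-case error at least of order $n^{-2\alpha/(2\alpha+1)}$, however large $s$ is. The penalty may be nonconvex and discontinuous, and an oracle may tune its strength. The same bound holds for the posterior mean of any prior. We then allow the penalty or prior to depend on $N$ unlabeled inputs and determine the best rate, up to constants, for every $N$. Finally, in infinite-dimensional linear regression, we show that no penalized estimator with bounded output improves on optimally tuned ridge regression over the rotations of a problem, even by a constant factor.

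## 1 Introduction

Penalized least squares is the standard way to express prior knowledge in regression. In a reproducing kernel Hilbert space (RKHS), the usual penalty is the squared norm, which gives kernel ridge regression (KRR). With source exponent $s\in[1,2]$ and eigenvalue decay $k^{-\alpha}$, KRR attains the minimax rate $n^{-s\alpha/(s\alpha+1)}$ (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018). For $s>2$ its rate stays at $n^{-2\alpha/(2\alpha+1)}$ (Li et al., 2023). This is the saturation effect.

Early-stopped gradient descent and SGD with a decaying step size do not saturate (Lin et al., 2020; Zhang et al., 2025). This is part of the evidence that implicit regularization is stronger than explicit regularization (Wu et al., 2026). The comparison, however, involves only one penalty. A statistician who expects a very smooth target could use a higher-order norm, a nonconvex penalty, or a hierarchical prior. To our knowledge, existing lower bounds do not exclude that one of these matches SGD.

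We show that saturation at $s=2$ affects all of them. The source condition ties the target to the input distribution: a small reweighting of the inputs moves even the top eigenfunction. A regularizer fixed in advance must rank the resulting targets without knowing which reweighting occurred. For most of these targets, the noise favors another one that the regularizer likes at least as much.

Two further questions follow. (i) How much must a regularizer know about the inputs to avoid saturation? (ii) Can a general penalty at least improve on the constant of ridge regression?

For question (i), we find the exact rate with $N$ unlabeled inputs. For $s>2$, the first $n^{1/(2\alpha+1)}$ inputs do not improve the rate, and order $n^{((s-2)\alpha+1)/(s\alpha+1)}$ inputs are necessary and sufficient for minimax optimality. For question (ii), the answer is negative for estimators with bounded output when the orientation of the problem is unknown.

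Our contributions are as follows.

- We determine the best worst-case rate of all penalties and all priors, with any number of unlabeled inputs (Theorem 1).
- We separate SGD polynomially from every sequence of penalties on a single distribution (Theorem 2), and from every penalty and prior in linear regression of dimension about $n^{1/3}$ (Corollary 3).
- We prove that oracle-tuned ridge regression is a lower bound, with constant one, for bounded penalized estimators under unknown rotations (Theorem 4).

## 2 Related Work

**Saturation.** Saturation of Tikhonov regularization is classical in inverse problems (Neubauer, 1997) and was discussed for learning by Bauer et al. (2007). Li et al. (2023) proved the lower bound for KRR. Lu et al. (2024) treated spectral filters of finite qualification in large dimensions. These arguments rely on an explicit formula for an estimator that is linear in the labels.

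**Implicit and Explicit Regularization.** Ali et al. (2019), Zou et al. (2021) and Wu et al. (2026) compare gradient methods with ridge regression. Ali et al. also express gradient flow through a quadratic penalty that depends on the whole design. The closest results for arbitrary penalties concern stochastic convex optimization. Dauber et al. (2020) show that a fixed regularizer cannot describe the output of SGD, in a setting where regularized risk minimization still has the optimal rate. Kale et al. (2021) separate the risk of SGD from that of every regularizer, using nonconvex individual losses. Like these authors, we choose the hard problem according to the preferences of the regularizer. Our separation holds for the squared loss in a well-specified model.

**Lower Bounds for Classes of Estimators.** Chatterjee (2014) and Bellec (2018) bound convex least-squares estimators from below through Gaussian suprema. Castillo (2008) bounds posterior contraction by comparing prior masses. Robins and Ritov (1997) showed, in missing-data models, that likelihood-based inference can fail because it ignores the design. Argyriou et al. (2009) characterize the differentiable penalties that admit a representer theorem as nondecreasing functions of the norm. Theorem 4 needs neither differentiability nor a representer theorem.

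**Kernels Built from Unlabeled Data.** Sindhwani et al. (2005) and Zhai et al. (2024) use unlabeled inputs to deform a kernel or its spectrum. Our upper bound uses a deformation of this kind, and our lower bound shows that no other penalty or prior built from the same inputs has a better rate.

## 3 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm, and $\lambda_k(\cdot)$ for the $k$-th largest eigenvalue. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on the kernel and on $s$.

### 3.1 Regression in RKHS

Let $K$ be a continuous kernel on a compact metric space $\mathcal X$, with $0<K(x,x)\le1$. Let $\mathcal H$ be its RKHS and put $K_x=K(x,\cdot)$. For a probability measure $\rho$ on $\mathcal X$, define
$$\Sigma_\rho=\int K_x\otimes K_x\,d\rho(x).$$
Then $\operatorname{tr}\Sigma_\rho\le1$ and $\|f\|_\rho^2=\langle f,\Sigma_\rho f\rangle_{\mathcal H}$ for $f\in\mathcal H$.

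A *problem* is a pair $(\rho,f^*)$. It generates $n$ independent observations with $x_t\sim\rho$ and $y_t=f^*(x_t)+\xi_t$, where $\xi_t\sim\mathcal N(0,1)$ is independent of $x_t$. It also generates an independent unlabeled sample $S\sim\rho^{\otimes N}$, where $N\ge0$. The error of $f$ is $\|f-f^*\|_\rho^2$, and its training loss is
$$\hat L(f)=\frac1n\sum_{t=1}^n(y_t-f(x_t))^2 .$$

## 4 Setup

### 4.1 Penalties and Priors

A *penalty* is any map $R$ from the measurable functions on $\mathcal X$ to $\mathbb R\cup\{+\infty\}$. Its *path* is
$$\mathrm{Path}(R)=\{f:\ R(f)<\infty,\ \text{and no } h \text{ has } R(h)\le R(f) \text{ and } \hat L(h)<\hat L(f)\}.$$
The path contains all minimizers of $\hat L+\lambda R$ and of $\hat L^{1/2}+\lambda R$ for $\lambda>0$. It also contains all minimizers of $\hat L$ subject to $R\le t$, and all interpolators with finite penalty. We credit the penalty with the best point on its path:
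$$\mathcal E(R)=\inf\{\|f-f^*\|_\rho^2:\ f\in\mathrm{Path}(R)\},\qquad \inf\emptyset=\infty.$$
A lower bound on $\mathcal E(R)$ therefore covers every rule for tuning and for breaking ties. Our probability bounds on $\mathcal E(R)$ are proved on measurable events, so $R$ need not be measurable.

A *prior* $\Pi$ is the law of a jointly measurable random function. Its posterior is proportional to $e^{-n\hat L(f)/2}\,\Pi(df)$. We denote the pointwise posterior mean by $\hat f_\Pi$, and count its error as infinite where it is undefined.

Penalties and priors may depend on $K,s,n,N$ and $S$. They may not depend on the labeled sample.

### 4.2 Assumptions

**Assumption 1 (Capacity).** For some $\alpha>1$, $\ \Lambda_k:=\sup_\rho\lambda_k(\Sigma_\rho)\asymp k^{-\alpha}$.

*Remark.* This holds with $\alpha=2r/d$ when $\mathcal H$ is a Sobolev space of order $r>d/2$ on a $d$-dimensional ball or sphere. The uniform measure gives the lower bound, and sup-norm entropy estimates give the upper bound for all $\rho$ (see Steinwart et al., 2009). Examples are Matérn kernels and the normalized neural tangent kernels of deep ReLU networks (Bietti and Bach, 2021).

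**Assumption 2 (Source Condition).** For a given $s\ge2$, $\ f^*=\Sigma_\rho^{(s-1)/2}g$ with $\|g\|_{\mathcal H}\le1$.

Let $\mathcal P_s$ be the set of problems satisfying Assumption 2.

### 4.3 The Rate of SGD

Single-pass SGD starts from $f_0=0$ and sets
$$f_t=f_{t-1}-\eta_t\,(f_{t-1}(x_t)-y_t)K_{x_t},\qquad \eta_t=\frac Tn\Big(\frac{n+1-t}{n}\Big)^p,$$
where $p\ge1$ and $1\le T\le n$.

**Proposition 1 (SGD Benchmark).** Suppose Assumption 1 holds and take $p=\alpha$.

(i) With $T=n^{\alpha/(s\alpha+1)}$, every problem in $\mathcal P_s$ has $\mathbb E\|f_n-f^*\|_\rho^2\lesssim n^{-s\alpha/(s\alpha+1)}$.

(ii) Fix $\kappa\in(0,1]$. Suppose $f^*$ is an eigenfunction of $\Sigma_\rho$ with eigenvalue at least $\kappa$ and $\|f^*\|_{\mathcal H}\le1$. For large $n$, the choice $T=(p+1)\log n/(2\kappa)$ gives $\mathbb E\|f_n-f^*\|_\rho^2\le C_\kappa(\log n)^{1/\alpha}/n$.

The rate in (i) is the classical minimax rate. The proof, in Appendix C, combines the control of multiplicative noise for bounded kernels from Zhang et al. (2025) with the power-decay schedule of Li et al. (2026).

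## 5 Main Result

### 5.1 Optimal Rates of Penalties and Priors

With the convention $n/0=\infty$, define
$$m_*=\max\Big\{n^{\frac1{s\alpha+1}},\ \min\Big\{n^{\frac1{2\alpha+1}},\ (n/N)^{\frac1{2\alpha}}\Big\}\Big\}.$$

**Theorem 1 (Exact Rate of Explicit Regularization).** Suppose Assumption 1 holds and $s\ge2$. There are $c,C,n_0>0$ such that the following hold for all $n\ge n_0$ and $N\ge0$.

(i) For every list $\mathcal R$ of at most $e^{cm_*}$ penalties, some problem in $\mathcal P_s$ satisfies, with probability at least $1-e^{-cm_*}$,
$$\min_{R\in\mathcal R}\mathcal E(R)\ge c\,\frac{m_*}{n}.$$

(ii) For every prior $\Pi$, some problem in $\mathcal P_s$ satisfies $\mathbb E\|\hat f_\Pi-f^*\|_\rho^2\ge c\,m_*/n$.

(iii) There is a quadratic penalty $R$ such that the minimizer $\hat f$ of $\hat L+R$ satisfies
$$\sup_{\mathcal P_s}\mathbb E\|\hat f-f^*\|_\rho^2\le C\,\frac{m_*}{n}.$$
This estimator is also the posterior mean of a Gaussian process prior.

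The three regimes are listed below.

| Unlabeled inputs $N$ | Best rate of a penalty or prior |
|---|---|
| $N\le n^{\frac1{2\alpha+1}}$ | $n^{-\frac{2\alpha}{2\alpha+1}}$ |
| $n^{\frac1{2\alpha+1}}\le N\le n^{\frac{(s-2)\alpha+1}{s\alpha+1}}$ | $n^{-1}(n/N)^{\frac1{2\alpha}}$ |
| $N\ge n^{\frac{(s-2)\alpha+1}{s\alpha+1}}$ | $n^{-\frac{s\alpha}{s\alpha+1}}$ |

For $N=0$, no penalty or prior improves on the worst-case rate of KRR. By Proposition 1, SGD attains the last row with no unlabeled data. For a regularizer, the exponent of the required unlabeled sample size tends to one as $s\to\infty$.

### 5.2 Separations on a Single Problem and in Low Dimension

The hard problem in Theorem 1 may change with $n$. The separation persists when it is not allowed to.

**Theorem 2 (Separation on a Single Problem).** Suppose Assumption 1 holds and $N=0$. There is $\kappa>0$, depending only on $K$, with the following property. For all penalties $R_1,R_2,\dots$ and every positive sequence $\varepsilon_n\to0$, there is a problem such that
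$$\limsup_{n\to\infty}\ \mathbb P\Big(\mathcal E(R_n)\ge\varepsilon_n\,n^{-\frac{2\alpha}{2\alpha+1}}\Big)=1,$$
where $R_n$ is applied to $n$ observations. Its target is an eigenfunction of $\Sigma_\rho$ with eigenvalue at least $\kappa$, and $\|f^*\|_{\mathcal H}\le1$.

On this problem, SGD has expected error $O((\log n)^{1/\alpha}/n)$.

**Corollary 3 (Separation in Linear Regression).** Let $N=0$, let $n$ be large, and put $d=\lceil n^{1/3}\rceil+1$. Consider linear regression in $\mathbb R^d$ with $|x|\le1$ and $|w^*|\le1$, where $w^*$ is an eigenvector of $\mathbb E\,xx^\top$ with eigenvalue at least $1/2$. On this class, SGD has expected error $O(\log n/n)$. Every penalty has $\mathcal E(R)\ge cn^{-2/3}$ with probability at least $1-e^{-cd}$ on some problem in the class. Every posterior mean has worst-case expected error at least $cn^{-2/3}$. The constants are absolute.

Here $n^{-2/3}\asymp d/n$, so every regularizer pays for all $d$ dimensions.

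### 5.3 Ridge Regression under Unknown Rotations

Now consider linear regression on $\ell^2$. Let $\rho$ be any input law with $\mathbb E|x|^2<\infty$, let $\Sigma=\mathbb E\,x\otimes x$, and let $w^*\in\ell^2$. Write $|w|_\Sigma^2=\langle w,\Sigma w\rangle$. For an orthogonal operator $O$ and a sample $D=(x_t,y_t)_{t\le n}$, the sample $OD=(Ox_t,y_t)_{t\le n}$ comes from the rotated problem with parameter $Ow^*$. Let $w_\lambda(D)$ be the ridge estimator.

**Theorem 4 (Optimality of the Ridge Penalty).** Let $R$ be a Borel penalty on $\ell^2$. Let $\hat w$ be a Borel estimator whose output always lies on $\mathrm{Path}(R)$, and suppose $\sup_O|\hat w(OD)|<\infty$ for every $D$. Then, for every $n$, $\rho$ and $w^*$,
$$\sup_O\ \mathbb E\,|\hat w(OD)-Ow^*|^2_{O\Sigma O^\top}\ \ge\ \mathbb E\inf_{\lambda>0}|w_\lambda(D)-w^*|_\Sigma^2 .$$

No source or capacity condition is needed. In particular, the theorem covers Gaussian designs with any summable spectrum.

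## 6 Discussion

### 6.1 Why the Threshold Is Two

Take $m$ points whose normalized Gram matrix has many eigenvalues of order at least $m^{-\alpha}$. Changing their probabilities by a relative amount $\theta$ can move the top eigenfunction by order $\theta m^{-\alpha}$ in exponentially many directions. Lemma 4 shows that such a family forces error of order $m/n$ whenever $\theta^2m^{-2\alpha}\gtrsim m/n$. Constant $\theta$ gives $m\asymp n^{1/(2\alpha+1)}$, which is the saturated rate. An unlabeled sample fails to identify the perturbation when $\theta^2\lesssim m/N$, and this gives the middle regime.

### 6.2 Scope of the Lower Bounds

The lower bounds in Theorem 1 remain valid when $S$ is a prescribed subset of the training inputs, since the proof conditions on all inputs. They therefore cover Nyström methods with $N$ uniformly sampled centers and any penalty built from those centers.

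The hard input laws in Theorems 1 and 2 are discrete. A statement about all penalties cannot be restricted to atomless laws, because a function can then memorize the sample. Indeed, for a sample $D$ with distinct inputs, let $f_D$ equal $y_t$ at $x_t$, and elsewhere equal the SGD output rounded to a multiple of $1/n$. Let $R$ be zero on all such functions and infinite otherwise. For atomless $\rho$, almost surely $f_D$ lies on the path and agrees $\rho$-almost everywhere with the rounded SGD output.

## Appendix A. Basic Properties of the Kernel

Put $\kappa=\frac12\min_xK(x,x)$. By uniform continuity, $\mathcal X$ is covered by finitely many closed sets $\mathcal X_1,\dots,\mathcal X_J$ with $K\ge\kappa$ on each $\mathcal X_j\times\mathcal X_j$. We call them *cells*.

### A.1 Designs with a Prescribed Eigenfunction

**Lemma 1.** Let $\nu$ be a probability measure on a cell. Define
$$F_\nu=\int K_x\,d\nu(x),\qquad \rho_\nu(dx)=\frac{\lambda\,\nu(dx)}{F_\nu(x)},$$
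where $\lambda$ normalizes $\rho_\nu$. Then $\|F_\nu\|_{\mathcal H}\le1$, $\ \lambda\in[\kappa,1]$, $\ \kappa\nu\le\rho_\nu\le\nu/\kappa$, and $\Sigma_{\rho_\nu}F_\nu=\lambda F_\nu$. In particular, $(\rho_\nu,\kappa^{(s-1)/2}F_\nu)\in\mathcal P_s$.

*Proof.* The norm bound follows from $\|K_x\|_{\mathcal H}\le1$. On the cell we have $\kappa\le F_\nu\le1$, which gives the bounds on $\lambda$ and $\rho_\nu$. Also $\Sigma_{\rho_\nu}F_\nu=\int F_\nu(x)K_x\,d\rho_\nu=\lambda F_\nu$. Assumption 2 holds with $g=(\kappa/\lambda)^{(s-1)/2}F_\nu$. ∎

### A.2 Points with a Large Gram Matrix

**Lemma 2.** For every $m\ge1$ there are points $z_1,\dots,z_m$ in one cell such that $G=\frac1m[K(z_k,z_l)]_{k,l}$ is invertible and has at least $m/2$ eigenvalues not smaller than $\tau:=\Lambda_{2Jm}/4\asymp m^{-\alpha}$.

*Proof.* Choose $\mu$ with $\lambda_{2Jm}(\Sigma_\mu)\ge2\tau$. Write it as a convex combination $\sum_jq_j\mu_j$ of probability measures on the cells. Weyl's inequality gives $\lambda_{2Jm}(\Sigma_\mu)\le\sum_jq_j\lambda_{2m}(\Sigma_{\mu_j})$, so $\lambda_{2m}(\Sigma_{\mu_j})\ge2\tau$ for some $j$. Every subspace $U\subset\mathcal H$ of dimension at most $m$ then satisfies
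$$\max_{x\in\mathcal X_j}\operatorname{dist}(K_x,U)^2\ge\int\operatorname{dist}(K_x,U)^2d\mu_j\ge\sum_{k>m}\lambda_k(\Sigma_{\mu_j})\ge2m\tau.\tag{1}$$

Choose $z_1,\dots,z_m\in\mathcal X_j$ to maximize $\det G$. Selecting points greedily with (1) shows that the maximum is positive. By maximality and (1), the squared distance from $K_{z_k}$ to the span of the other $K_{z_l}$ is at least $2m\tau$. This squared distance equals $m/(G^{-1})_{kk}$. Hence $\operatorname{tr}G^{-1}\le m/(2\tau)$, so at most $m/2$ eigenvalues of $G$ are below $\tau$. ∎

### A.3 A Packing with Bounded Coefficients

Throughout the appendix, $a=e^{-10}$.

**Lemma 3.** Let $m\ge4$ and let $G$ be a positive definite $m\times m$ matrix. Let $V$ be a subspace of dimension $k\ge m/4$ of the span of its eigenvectors with eigenvalue at least $\tau$. There are $M\ge e^m$ vectors $v_i\in V$ with
$$|v_i|\le\sqrt m,\qquad \|G^{-1}v_i\|_\infty\le2/\tau,\qquad |v_i-v_j|\ge a\sqrt m\quad(i\ne j).$$

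*Proof.* Let $2v$ be standard Gaussian on $V$. Each coordinate of $\tau G^{-1}v$ has variance at most one. Šidák's (1967) inequality states that a centered Gaussian vector lies in a centered box with probability at least the product of the coordinate probabilities. Thus
$$\mathbb P(\|\tau G^{-1}v\|_\infty\le2)\ge0.95^m\ge e^{-m/4}.$$
Also $\mathbb P(|v|>\sqrt m)\le e^{-m/2}$. The vectors satisfying the first two conditions therefore have probability at least $e^{-m/4}-e^{-m/2}\ge e^{-m/2}$.

The unit ball of $V$ has volume at most $(2\pi e/k)^{k/2}$, and $\sqrt m\le2\sqrt k$. So $v$ falls in any given ball of radius $a\sqrt m$ with probability at most $(4a\sqrt e)^k\le e^{-2m}$. A maximal $a\sqrt m$-separated set of admissible vectors thus has at least $e^{3m/2}$ elements. ∎

For the points of Lemma 2 and $v\in\mathbb R^m$, define
$$\varphi_v=\frac1m\sum_{k=1}^m(G^{-1}v)_kK_{z_k},\qquad\text{so that }\varphi_v(z_k)=v_k.\tag{2}$$

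## Appendix B. General Lower Bound for Penalties and Priors

We use two standard facts about a standard Gaussian vector $Z$ (Ledoux and Talagrand, 1991).

- *Sudakov minoration.* If the vectors $(t_j)_{j\in I}$ are at mutual distance at least $\Delta$, then $\mathbb E\max_j\langle Z,t_j\rangle\ge c_0\Delta\sqrt{\log|I|}$ for an absolute $c_0>0$.
- *Concentration.* An $L$-Lipschitz function of $Z$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.

**Lemma 4 (Ranking Lemma).** For each $b\in(0,1]$ there is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, the following holds with constants $c,m_0>0$ depending only on $b$ and $\delta$.

Let $m\ge m_0$ and let $\pi$ be a probability measure supported on at most $2m$ points, with smallest mass $\pi_{\min}$. Suppose the problems $(\rho_i,f_i)$, $1\le i\le M$, with $M\ge e^m$, satisfy:

- (a) $b\pi\le\rho_i\le\pi/b$;
- (b) $a\delta\sqrt{m/n}\le\|f_i-f_j\|_\pi\le2\delta\sqrt{m/n}$ for $i\ne j$;
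- (c) $N\chi^2(\rho_i\,\|\,\rho_0)\le m/8$ for a common probability measure $\rho_0$.

Put $p_0=4m\,e^{-bn\pi_{\min}/8}$. Then:

(i) For every list $\mathcal R$ of at most $e^{cm}$ penalties, one of these problems has $\min_{R\in\mathcal R}\mathcal E(R)\ge cm/n$ with probability at least $1-e^{-cm}-p_0$.

(ii) If $p_0\le1/4$, then for every prior, one of these problems has $\mathbb E\|\hat f_\Pi-f_i\|_{\rho_i}^2\ge cm/n$.

*Proof.* Represent a function by the vector $u(f)=(\sqrt{n\pi_z}\,f(z))_{z\in\operatorname{supp}\pi}$ and put $u_i=u(f_i)$. By (b), $a\delta\sqrt m\le|u_i-u_j|\le2\delta\sqrt m$. Set
$$\beta=\sqrt{2/b},\qquad \gamma=\frac{c_0a}{2\sqrt2\,\beta},\qquad \varepsilon=\min\Big\{1,\frac\gamma{24\beta}\Big\},\qquad\delta_0=\frac\gamma{18\beta^2},$$
and let $B_i=\{f:|u(f)-u_i|\le\varepsilon\delta\sqrt m\}$.

**Step 1: The training loss.** Suppose problem $i$ generates the data. Let $n_z$ count the training inputs equal to $z$, and let $W=\operatorname{diag}(\sqrt{n_z/(n\pi_z)})$. By (a) and Chernoff's bounds, the event
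$$\mathcal G=\{\beta^{-1}\mathrm{Id}\preceq W\preceq\beta\,\mathrm{Id}\}$$
has probability at least $1-p_0$. Condition on all inputs, labeled and unlabeled, and assume $\mathcal G$. The vector with entries $Z_z=n_z^{-1/2}\sum_{t:x_t=z}\xi_t$ is then standard Gaussian, and
$$n\hat L(f)-n\hat L(f_i)=|W(u(f)-u_i)|^2-2\langle Z,W(u(f)-u_i)\rangle.\tag{3}$$

**Step 2: A large set of targets contains a better fit.** Let $I\subset\{1,\dots,M\}$ be determined by the inputs, with $|I|\ge e^{m/2}$. Sudakov minoration gives
$$\mathbb E\max_{j\in I}\langle Z,W(u_j-u_i)\rangle\ge2\gamma\delta m.$$
This maximum is a $2\beta\delta\sqrt m$-Lipschitz function of $Z$. Put $c_1=\min\{1/2,\gamma^2/(8\beta^2)\}$. With conditional probability at least $1-2e^{-c_1m}$, the maximum is at least $\gamma\delta m$ and $|Z|\le3\sqrt m$.

On this event, let $j$ attain the maximum. The right side of (3) is at least $-6\beta\varepsilon\delta m$ on $B_i$. On $B_j$ it is at most $(9\beta^2\delta-2\gamma+6\beta\varepsilon)\delta m$. By the choice of $\varepsilon$ and $\delta_0$,
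$$\sup_{h\in B_j}n\hat L(h)\le\inf_{f\in B_i}n\hat L(f)-\gamma\delta m.\tag{4}$$

**Step 3: Most targets have many predecessors.** For a penalty $R$, write $j\preceq i$ if for each $f\in B_i$ there is $h\in B_j$ with $R(h)\le R(f)$. This relation is transitive. It is also total: if $j\preceq i$ fails, some $f\in B_i$ has a smaller penalty than every element of $B_j$, and so $i\preceq j$. For a prior, write $j\preceq i$ if $\Pi(B_j)\ge\Pi(B_i)$.

In either case, sort the indices by $\preceq$ and let $I(S)$ consist of the first $\lceil e^{m/2}\rceil$. Measurability is automatic, because $S$ takes finitely many values. Apply Cauchy–Schwarz with respect to a uniform index and an independent $S\sim\rho_0^{\otimes N}$. By (c),
$$\frac1M\sum_i\mathbb P_i(i\in I(S))\le\Big(\frac{\lceil e^{m/2}\rceil}M\Big)^{1/2}\max_i\big(1+\chi^2(\rho_i\|\rho_0)\big)^{N/2}\le2e^{-m/8}.\tag{5}$$

**Step 4: Penalties.** Suppose $i\notin I(S)$ and (4) holds for some $j\in I(S)$. Since $j\preceq i$, every $f\in B_i$ has a competitor in $B_j$ with no larger penalty and strictly smaller loss. Hence $\mathrm{Path}(R)$ misses $B_i$, and (a) gives $\mathcal E(R)\ge b\varepsilon^2\delta^2m/n$.

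Averaged over $i$, this argument fails for some $R\in\mathcal R$ with probability at most
$$p_0+|\mathcal R|\,(2e^{-m/8}+2e^{-c_1m}).$$
Taking $c$ small and $m_0$ large proves (i).

**Step 5: Priors.** By (5), for large $m$ there is an $i$ for which $\mathcal G\cap\{i\notin I(S)\}$ has probability at least $1/2$. Condition on inputs in this event. Whenever (4) holds for some $j\in I(S)$, the inequality $\Pi(B_j)\ge\Pi(B_i)$ shows that $B_i$ has posterior mass at most $e^{-\gamma\delta m/2}$. Put $\zeta=W(u(f)-u_i)$, with $f$ drawn from the posterior. For large $m$,
$$\mathbb E_Z\,\mathbb E_{\rm post}|\zeta|^2\ge\frac{\varepsilon^2\delta^2}{2\beta^2}\,m=:c_2m.\tag{6}$$

By (3), the posterior law of $\zeta$ is its prior law tilted by $\exp(\langle Z,\zeta\rangle-|\zeta|^2/2)$. Its mean $\bar\zeta(Z)$ is therefore smooth, with Jacobian equal to the posterior covariance. Let $A=\mathbb E_Z|\bar\zeta|^2$, which we may assume finite. Gaussian integration by parts gives
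$$\mathbb E_Z\operatorname{tr}\operatorname{Cov}_{\rm post}(\zeta)=\mathbb E_Z\langle Z,\bar\zeta\rangle\le\sqrt{2mA}.$$
The identity is justified coordinatewise by Tonelli's theorem, since $\partial\bar\zeta_z/\partial Z_z\ge0$. With (6) we obtain $A+\sqrt{2mA}\ge c_2m$, so $A\ge c_3m$ for some $c_3>0$. Finally,
$$\|\hat f_\Pi-f_i\|_{\rho_i}^2\ge\frac{b\,|\bar\zeta|^2}{\beta^2n},$$
which proves (ii). ∎

## Appendix C. General Bound for SGD

**Lemma 5.** Let $K(x,x)\le1$ and $\|f^*\|_{\mathcal H}\le1$. Write $\Sigma=\Sigma_\rho$ and $\lambda_k=\lambda_k(\Sigma)$. Then
$$\mathbb E\|f_n-f^*\|_\rho^2\le\big\|e^{-T\Sigma/(p+1)}f^*\big\|_\rho^2+\frac{C_p}n\sum_k\min\big\{(T\lambda_k)^2,(T\lambda_k)^{1/(p+1)}\big\}.$$

*Proof.* We first bound the gradient noise as in Zhang et al. (2025). Let $P_t=\mathrm{Id}-\eta_tK_{x_t}\otimes K_{x_t}$. Split $e_t=f_t-f^*$ as $b_t+v_t$, where
$$b_t=P_tb_{t-1},\quad b_0=-f^*,\qquad v_t=P_tv_{t-1}+\eta_t\xi_tK_{x_t},\quad v_0=0.$$
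Since $\eta_t\le1$, each $P_t$ is a contraction and $\|b_t\|_{\mathcal H}\le1$. By induction,
$$\mathbb E\,v_t\otimes v_t\preceq\mathbb EP_t^2+\eta_t^2\Sigma\preceq\mathrm{Id}-2\eta_t(1-\eta_t)\Sigma\preceq\mathrm{Id}.$$
Thus $\mathbb E\,e_t(x)^2\le4$ for every $x$.

Next write $e_t=(\mathrm{Id}-\eta_t\Sigma)e_{t-1}+\eta_t\zeta_t$, with $\zeta_t=\xi_tK_{x_t}+(\Sigma-K_{x_t}\otimes K_{x_t})e_{t-1}$. The $\zeta_t$ are martingale differences, and
$$\mathbb E\,\zeta_t\otimes\zeta_t\preceq\Sigma+\mathbb E[e_{t-1}(x_t)^2K_{x_t}\otimes K_{x_t}]\preceq5\Sigma.$$
Consequently,
$$\mathbb E\|e_n\|_\rho^2\le\Big\|\prod_t(\mathrm{Id}-\eta_t\Sigma)f^*\Big\|_\rho^2+5\sum_k\sum_t\eta_t^2\lambda_k^2\prod_{j>t}(1-\eta_j\lambda_k)^2.$$

With $i=n+1-t$, we have $\sum_{j\ge t}\eta_j\ge T(i/n)^{p+1}/(p+1)$. The case $t=1$ bounds the first term. For the second, put $u=T\lambda_k\le n$. The sum over $t$ is at most $u^2/n$. It is also at most
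$$\frac{e^2u^2}{n^2}\sum_{i=1}^n\psi(i/n),\qquad\psi(x)=x^{2p}e^{-2ux^{p+1}/(p+1)}.$$
As $\psi$ is unimodal, $\sum_i\psi(i/n)\le n\int_0^\infty\psi+\max\psi$. The last display is therefore bounded by a multiple, depending on $p$, of $u^{1/(p+1)}/n+u^{2/(p+1)}/n^2\le2u^{1/(p+1)}/n$. ∎

*Proof of Proposition 1.* Split the sum in Lemma 5 at $k=T^{1/\alpha}$. For $p=\alpha$, Assumption 1 bounds it by $CT^{1/\alpha}$. The first term is $O(T^{-s})$ in case (i) and at most $e^{-2\kappa T/(p+1)}$ in case (ii). Substituting the stated values of $T$ completes the proof. ∎

## Appendix D. Proof of the Optimal Rates

### D.1 Lower Bounds in Theorem 1

Let $m=\lceil m_*\rceil$. Take the points of Lemma 2 and let $\pi$ be uniform on them. Let $V$ consist of the vectors $v$ in the span of the eigenvectors of $G$ with eigenvalue at least $\tau$ that satisfy $\sum_k(G^{-1}v)_k=0$. Then $\dim V\ge m/2-1\ge m/4$.

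Take $v_1,\dots,v_M$ from Lemma 3 and put $t=\delta\sqrt{m/n}$, where $\delta$ is a sufficiently small constant. By (2), the functions $t\varphi_{v_i}$ satisfy condition (b) of Lemma 4.

**Case 1: $m_*=n^{1/(s\alpha+1)}$.** Set $\rho_i=\rho_0=\pi$ and $f_i=t\varphi_{v_i}$. Conditions (a) and (c) are immediate. In terms of values at the $z_k$, the operator $\Sigma_\pi$ acts as $G$. So $f_i$ is a combination of eigenfunctions with eigenvalue at least $\tau$, and
$$\|\Sigma_\pi^{-(s-1)/2}f_i\|_{\mathcal H}^2\le\tau^{-s}\|f_i\|_\pi^2\le\tau^{-s}t^2\le C\delta^2m^{s\alpha+1}/n\le1.$$
All these problems lie in $\mathcal P_s$.

**Case 2: $m_*=\min\{n^{1/(2\alpha+1)},(n/N)^{1/(2\alpha)}\}$.** Put $\omega=\kappa^{(s-1)/2}$ and $\theta=2t/(\omega\tau)$. Then
$$\theta^2\le C\delta^2m^{2\alpha+1}/n\le C'\delta^2\min\{1,m/N\},\tag{7}$$
so $\theta\le1/2$ for small $\delta$. Define probability measures by
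$$\nu_i(\{z_k\})=\frac1m\Big(1+\frac t\omega(G^{-1}v_i)_k\Big).$$
Set $\rho_i=\rho_{\nu_i}$, $\ \rho_0=\rho_\pi$, and $f_i=\omega F_{\nu_i}=\omega F_\pi+t\varphi_{v_i}$. By Lemma 1, these problems lie in $\mathcal P_s$ and satisfy (a) with $b=\kappa/2$. The common shift $\omega F_\pi$ does not affect (b).

The ratio $\nu_i/\pi$ lies in $[1-\theta,1+\theta]$. So does $F_{\nu_i}/F_\pi$ on the cell, because $K$ is positive there. After normalization,
$$\Big|\frac{\rho_i}{\rho_0}-1\Big|\le\Big(\frac{1+\theta}{1-\theta}\Big)^2-1\le16\theta.$$
Thus $N\chi^2(\rho_i\|\rho_0)\le256N\theta^2$, and (7) gives (c) for small $\delta$.

In both cases $\pi_{\min}=1/m$ and $n\gtrsim m^3$, so $p_0\le e^{-m}$ for large $n$. Also $m\ge n^{1/(s\alpha+1)}\to\infty$, uniformly in $N$. Lemma 4 gives parts (i) and (ii), after decreasing $c$. ∎

### D.2 Upper Bound in Theorem 1

We use Lemmas 1–3 of Mourtada and Rosasco (2022), which are dimension-free and, as they note, extend to Hilbert spaces. Consider a well-specified linear model with parameter $w^*$ and noise variance one. Suppose the features have squared norm at most $B$, covariance $\Sigma$ and empirical covariance $\hat\Sigma$. Ridge regression with parameter $\lambda$ has expected error at most
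$$\lambda^2\,\mathbb E\|\Sigma^{1/2}(\hat\Sigma+\lambda)^{-1}w^*\|^2+\Big(1+\frac B{\lambda n}\Big)\frac{\operatorname{tr}[\Sigma(\Sigma+\lambda)^{-1}]}n,\tag{8}$$
and the first term is at most $(1+B/(\lambda n))^2\lambda\|w^*\|^2$.

In this subsection, put $m=m_*$, $\ \lambda=m^{-\alpha}$, $\ \theta^2=m^{2\alpha+1}/n\le1$, and $\Sigma=\Sigma_\rho$. Then
$$\theta^2\lambda^2=\frac mn,\qquad\lambda^s\le\frac mn,\qquad\sup_\mu\operatorname{tr}[\Sigma_\mu(\Sigma_\mu+\lambda)^{-1}]\lesssim m.\tag{9}$$

**The saturated regime.** If $m=n^{1/(2\alpha+1)}$, use KRR with parameter $\lambda$. Since $s\ge2$, we have $f^*=\Sigma^{1/2}g'$ with $\|g'\|_{\mathcal H}\le1$. Moreover,
$$\|\Sigma^{1/2}(\hat\Sigma+\lambda)^{-1}\Sigma^{1/2}\|\le1+\|\Sigma-\hat\Sigma\|/\lambda,\qquad\mathbb E\|\Sigma-\hat\Sigma\|_{\rm HS}^2\le1/n.$$
So (8) is at most $2\lambda^2+2/n+Cm/n\lesssim m/n$. This estimator is the posterior mean of the centered Gaussian process with covariance $K/(n\lambda)$.

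**The penalty in the other regimes.** Otherwise $m\ge(n/N)^{1/(2\alpha)}$, which means $m/N\le\theta^2$.

Following Kiefer and Wolfowitz (1960), let $\mu_0$ maximize $\log\det(\mathrm{Id}+\Sigma_\mu/\lambda)$ over probability measures. A maximizer exists by weak compactness and the trace-norm continuity of $\mu\mapsto\Sigma_\mu$. Put $\Sigma_0=\Sigma_{\mu_0}$. Differentiating toward the point mass at $x$ gives
$$\langle K_x,(\Sigma_0+\lambda)^{-1}K_x\rangle\le\operatorname{tr}[\Sigma_0(\Sigma_0+\lambda)^{-1}]\lesssim m\qquad\text{for all }x.\tag{10}$$

Let $\tilde\Sigma$ be the empirical covariance of $S$. Define
$$\mathbf M=\tilde\Sigma^{s-1}+\theta^2(\tilde\Sigma+\lambda)+\theta^2(\Sigma_0+\lambda),\qquad R(f)=\frac mn\|\mathbf M^{-1/2}f\|_{\mathcal H}^2,$$
with $R=\infty$ outside $\mathcal H$. Given $S$, minimizing $\hat L+R$ is ridge regression with features $\mathbf M^{1/2}K_x$ and parameter $m/n$. The minimizer is also the posterior mean of the centered Gaussian process with covariance $\langle K_x,\mathbf MK_{x'}\rangle/m$. Since $\|\mathbf M\|\le5$, (8) gives
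$$\mathbb E\|\hat f-f^*\|_\rho^2\lesssim\frac mn\,\mathbb E\|\mathbf M^{-1/2}f^*\|_{\mathcal H}^2+\frac1n\,\mathbb E\sum_k\frac{\sigma_k}{\sigma_k+m/n},\tag{11}$$
where $\sigma_k=\lambda_k(\Sigma^{1/2}\mathbf M\Sigma^{1/2})$.

**Variance.** Assumption 1 applies to each of $\Sigma$, $\tilde\Sigma$ and $\Sigma_0$. Consider the vectors $v$ orthogonal to the top $k-1$ eigenvectors of $\Sigma$, with $\Sigma^{1/2}v$ orthogonal to the top $k-1$ eigenvectors of both $\tilde\Sigma$ and $\Sigma_0$. They form a subspace of codimension at most $3k-3$, so
$$\sigma_{3k-2}\le\Lambda_k\big(\Lambda_k^{s-1}+2\theta^2\Lambda_k+2\theta^2\lambda\big).$$
By (9), $\sigma_k\lesssim(m/n)(m/k)^\alpha$ for $k\ge m$. The sum in (11) is therefore $O(m)$.

**Bias.** It remains to prove $\mathbb E\|\mathbf M^{-1/2}f^*\|_{\mathcal H}^2\lesssim1$. Put $r=(s-1)/2$ and $\Delta=\tilde\Sigma-\Sigma$. Since $\mathbf M\succeq\theta^2\lambda$, we may assume by continuity that $g$ is a finite combination of eigenvectors of $\Sigma$ with positive eigenvalues. Let $h=\Sigma^{r-1}g$. Then $\|h\|_\rho\le1$ because $r\ge1/2$, and
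$$f^*=\tilde\Sigma h-\Delta h.$$
The vector $\Delta h$ is a centered average of $N$ independent copies of $h(x)K_x$. By (10),
$$\mathbb E\|\mathbf M^{-1/2}\Delta h\|_{\mathcal H}^2\le\theta^{-2}\,\mathbb E\|(\Sigma_0+\lambda)^{-1/2}\Delta h\|_{\mathcal H}^2\lesssim\frac m{N\theta^2}\le1.$$

To bound the term $\tilde\Sigma h$, note that $\|\mathbf M^{-1/2}\tilde\Sigma^r\|\le1$.

If $r\le1$, the map $x\mapsto x^{2-2r}$ is operator concave. Jensen's inequality gives
$$\mathbb E\|\mathbf M^{-1/2}\tilde\Sigma h\|_{\mathcal H}^2\le\mathbb E\langle h,\tilde\Sigma^{2-2r}h\rangle\le\langle h,\Sigma^{2-2r}h\rangle\le1.$$

If $r>1$, write $\tilde\Sigma h=\tilde\Sigma^rg+\tilde\Sigma(\Sigma^{r-1}-\tilde\Sigma^{r-1})g$. Then
$$\|\mathbf M^{-1/2}\tilde\Sigma h\|_{\mathcal H}\le1+\theta^{-1}\big\|(\tilde\Sigma+\lambda)^{-1/2}\tilde\Sigma(\Sigma^{r-1}-\tilde\Sigma^{r-1})\big\|_{\rm HS}.\tag{12}$$
Let $x,y\in[0,1]$ with $w=\max\{x,y\}>0$. We have $|x^{r-1}-y^{r-1}|\le r|x-y|/w$, and $y\mapsto y/\sqrt{y+\lambda}$ is increasing. Hence
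$$\frac{y\,|x^{r-1}-y^{r-1}|}{\sqrt{y+\lambda}}\le\frac{r|x-y|}{\sqrt{w+\lambda}}\le\frac{r|x-y|}{\sqrt{x+\lambda}}.$$
Apply this to each matrix entry, using an eigenbasis of $\tilde\Sigma$ on the left (eigenvalue $y$) and one of $\Sigma$ on the right (eigenvalue $x$). The Hilbert–Schmidt norm in (12) is then at most $r\|\Delta(\Sigma+\lambda)^{-1/2}\|_{\rm HS}$. Finally,
$$\mathbb E\|\Delta(\Sigma+\lambda)^{-1/2}\|_{\rm HS}^2\le\frac1N\operatorname{tr}[\Sigma(\Sigma+\lambda)^{-1}]\lesssim\frac mN\le\theta^2.$$
This proves the bias bound, and (11) gives part (iii). ∎

### D.3 Proof of Theorem 2

Some cell works in Lemma 2 for infinitely many $m$. We use only this cell and these $m$. Starting from a point mass $\nu_0$ in the cell, we construct finitely supported probability measures $\nu_1,\nu_2,\dots$.

**One stage.** Suppose $\nu_{\ell-1}$ and $q=q_\ell\in(0,1/2]$ are given. For large $m$, set
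$$n=\lceil m^{2\alpha+1}/q^3\rceil,\qquad t=\delta\sqrt{\frac m{nq}},\qquad\pi=(1-q)\nu_{\ell-1}+q\,\mathrm{Unif}\{z_1,\dots,z_m\}.$$
Take $V$ as in Appendix D.1, with the extra requirement that $\varphi_v$ vanish on the support of $\nu_{\ell-1}$. The number of extra linear constraints does not depend on $m$, so $\dim V\ge m/4$ for large $m$.

Take $v_i$ from Lemma 3. Obtain $\nu^{(i)}$ from $\pi$ by adding the signed mass $t(G^{-1}v_i)_k/m$ at each $z_k$. The total mass is unchanged, and each mass changes by a relative amount at most $2t/(q\tau)\le C\delta\le1/2$. Here $\delta$ is a small constant that does not depend on $q$ or $\ell$.

We have $F_{\nu^{(i)}}=F_\pi+t\varphi_{v_i}$ and $\|\varphi_{v_i}-\varphi_{v_j}\|_\pi^2=q|v_i-v_j|^2/m$. So the problems $(\rho_{\nu^{(i)}},F_{\nu^{(i)}})$ satisfy (a) and (b) of Lemma 4 with $b=\kappa/2$. Condition (c) holds because $N=0$. For large $m$, the measure $\pi$ has at most $2m$ atoms and $n\pi_{\min}\ge nq/m\ge m^{2\alpha}$.

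For large $m$, Lemma 4 therefore gives an index $i$ and a measurable set $A_\ell$ of samples, of probability at least $1-1/\ell$ under problem $i$, on which
$$\mathcal E(R_n)\ge e_\ell:=\frac{cm}n\ge\frac{cq}2\,n^{-2\alpha/(2\alpha+1)}.$$
Since $\varepsilon_n\to0$, we can also ensure $n\ge\ell$ and $\kappa^2e_\ell/8\ge\varepsilon_nn^{-2\alpha/(2\alpha+1)}$. Set $\nu_\ell=\nu^{(i)}$ and $n_\ell=n$.

**The limit.** Each $\nu_\ell$ equals $(1-q_\ell)\nu_{\ell-1}$ plus a positive measure of mass $q_\ell$. Put $Q_\ell=\sum_{k>\ell}q_k$. We choose $q_{\ell+1}$ after stage $\ell$, so each $Q_\ell$ can be made smaller than any positive threshold determined by the first $\ell$ stages.

In particular, $\nu_\ell$ converges in total variation to a probability measure $\nu\ge(1-Q_\ell)\nu_\ell$, and $\|F_\nu-F_{\nu_\ell}\|_\infty\le2Q_\ell$. Because both functions are at least $\kappa$ on the cell, $\rho_\nu$ and $\rho_{\nu_\ell}$ are within $O(Q_\ell)$ in total variation. We impose three requirements on $Q_\ell$:

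- $Q_\ell\le1/2$;
- $2Q_\ell\le\sqrt{e_\ell}/2$;
- the laws of $n_\ell$ observations under $(\rho_\nu,F_\nu)$ and $(\rho_{\nu_\ell},F_{\nu_\ell})$ are within $1/\ell$ in total variation.

Under $(\rho_\nu,F_\nu)$, the set $A_\ell$ then has probability at least $1-2/\ell$. Lemma 1 gives $\rho_\nu\ge\kappa^2\rho_{\nu_\ell}/2$. On $A_\ell$, every $f\in\mathrm{Path}(R_{n_\ell})$ thus satisfies
$$\|f-F_\nu\|_{\rho_\nu}^2\ge\frac{\kappa^2}2\big(\sqrt{e_\ell}-2Q_\ell\big)^2\ge\frac{\kappa^2e_\ell}8\ge\varepsilon_{n_\ell}\,n_\ell^{-2\alpha/(2\alpha+1)}.$$
The stated properties of the target $F_\nu$ follow from Lemma 1. ∎

### D.4 Proof of Corollary 3

Let $m=d-1$, let $\mathbf e_0,\dots,\mathbf e_m$ be the standard basis, and put $z_k=(\mathbf e_0+\mathbf e_k)/\sqrt2$ for $1\le k\le m$. On these points the linear kernel is at least $1/2$, and $G\succeq\mathrm{Id}/(2m)$. Case 2 of Appendix D.1 applies with $\kappa=1/2$, $\tau=1/(2m)$ and $\omega=1$, since $\theta^2=16\delta^2m^3/n\le C\delta^2$. By Lemma 1 the resulting problems belong to the stated class. Lemma 4 gives lower bounds of order $m/n\asymp n^{-2/3}$.

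For SGD, apply Lemma 5 with $p=1$ and $T=2\log n$. The first term is at most $1/n$. The second is at most $CT\operatorname{tr}\Sigma/n\le CT/n$, because $\min\{u^2,\sqrt u\}\le u$. ∎

## Appendix E. Proof of Theorem 4

Let $SO(d)$ act on the first $d$ coordinates of $\ell^2$, with Haar probability measure $\mu_d$. We use concentration of measure in the following form (Gromov and Milman, 1983). For fixed $p>0$, the Hilbert–Schmidt distance between two Borel subsets of $SO(d)$ of measure at least $p$ tends to zero as $d\to\infty$, uniformly over the sets.

Fix a sample $D$, with training loss $\hat L$. Let $E$ be the span of its inputs and $P$ the projection onto $E$, so that $\hat L(w)=\hat L(Pw)$. Put
$$\phi(O)=O^\top\hat w(OD),\qquad r(O)=R(\hat w(OD)),\qquad B=\sup_O|\phi(O)|<\infty.$$
The loss of $w$ on $OD$ is $\hat L(O^\top w)$. By the definition of the path,
$$r(O')\le r(O)\quad\Longrightarrow\quad\hat L(\phi(O))\le\hat L(O^\top O'\phi(O')).\tag{13}$$

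**Step 1: The component outside the span is negligible.** This step is a version of the span argument of Warmuth and Vishwanathan (2005). Let $E_d=\mathbb R^d\cap E^\perp$, which has dimension at least $d-n$. A rotation $Q$ of $E_d$, extended by the identity, fixes $D$. Hence $\phi(OQ)=Q^\top\phi(O)$. For $d\ge n+2$ and $v\in E_d$, averaging over $Q$ gives
$$\int\langle\phi,v\rangle^2d\mu_d\le\frac{B^2|v|^2}{d-n}.$$
Finitely supported vectors of $E^\perp$ are dense in $E^\perp$, since it has finite codimension. The integral therefore tends to zero for every $v\perp E$. Expanding in an eigenbasis of $\Sigma$ and using $\operatorname{tr}\Sigma<\infty$, dominated convergence gives
$$\int|\phi-P\phi|_\Sigma^2\,d\mu_d\to0.\tag{14}$$

**Step 2: The component in the span approaches the ridge path.** Let $\Gamma\subset E$ be the closure of $\{w_\lambda(D):\lambda>0\}$. We claim that $\operatorname{dist}(P\phi,\Gamma)\to0$ in $\mu_d$-probability.

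Suppose not. By compactness, there is $w\in E\setminus\Gamma$ such that
$$\limsup_d\mu_d(|P\phi-w|\le\varepsilon)>0\qquad\text{for every }\varepsilon>0.$$
The loss $\hat L$ is strictly convex on $E$. By Lagrange duality, its minimizer over any centered ball of $E$ lies in $\Gamma$. So there is $w'\in E$ with $|w'|\le|w|$ and $\hat L(w')<\hat L(w)$.

Fix a unit vector $v\perp E$. Let $F=E\oplus\mathbb Rv$, with projection $P_F$. Since $w\ne0$, we have $\dim F\ge2$. There is thus a rotation $Q$ of $F$, extended by the identity, with $PQw=w'$. Write $Q=e^{A}$ with $A$ skew-symmetric of finite rank, and let $A_d$ be the compression of $A$ to the first $d$ coordinates. Then $Q_d=e^{A_d}\in SO(d)$ converges to $Q$ in operator norm.

Fix $\varepsilon>0$. By Step 1, there is $p>0$ such that, along a subsequence,
$$\Omega_d=\{O\in SO(d):|P_F\phi(O)-w|\le2\varepsilon\}$$
has measure at least $2p$. Let $\Omega_d^-$ and $\Omega_d^+$ be the subsets on which $r$ is at most, and at least, a median of $r$ on $\Omega_d$. Both have measure at least $p$. Apply concentration to $\Omega_d^-$ and $\Omega_d^+Q_d$. For large $d$ in the subsequence, we obtain $O,O'\in\Omega_d$ with
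$$r(O')\le r(O),\qquad\|O^\top O'-Q\|\le\varepsilon.$$
Since $PQ=PQP_F$,
$$|P\phi(O)-w|\le2\varepsilon,\qquad|PO^\top O'\phi(O')-w'|\le(B+2)\varepsilon.$$
For small $\varepsilon$ this contradicts (13), because $\hat L(w')<\hat L(w)$. The claim follows.

**Step 3: Risk.** By (14) and Step 2, for every $D$,
$$\liminf_d\int|\phi(O)-w^*|_\Sigma^2\,d\mu_d(O)\ge\inf_{\lambda>0}|w_\lambda(D)-w^*|_\Sigma^2.$$
The integrand equals $|\hat w(OD)-Ow^*|^2_{O\Sigma O^\top}$. Take expectations over $D$, using Fatou's lemma and Tonelli's theorem, and bound the average over $O$ by the supremum. ∎
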